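# Equivariant Networks of Fixed Size Are Bayes-Optimal on Wide Trained Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of parameters of an equivariant weight-space network does not depend on the hidden widths of its input. Existing universality theorems fix these widths and let the model grow, so they do not say what a small model misses on a large input. We prove that it asymptotically misses nothing when the input is a wide MLP, with a smooth activation, trained by gradient flow in the neural tangent parametrization. For every prediction task and every accuracy, one DWSNet of fixed size matches the best of all measurable predictors at all large widths. It can be learned from a number of networks that does not grow with their width, and it transfers between widths. The proof determines the law of the entire trained weight vector in total variation. Training leaves its trace in only two functions: the output of the network, and a companion computed by one more forward pass. We also prove that probing is strictly suboptimal, even with access to hidden activations, and that learners which ignore how layers are wired together can be reduced to guessing.

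## 1 Introduction

Trained neural networks are now a kind of data. From the weights of an implicit neural representation (INR), one wants the class of the image it stores. From the weights of a classifier, one wants its test loss, its training schedule, or whether it saw a given example.

Navon et al. (2023) asked which architectures are suited to such problems. They proposed Deep Weight-Space Networks (DWSNets), whose layers commute with permutations of hidden neurons. A DWSNet can be far smaller than its input, because its parameters are shared across neurons. This leads to the question studied here: *how much of the information in trained weights can a small equivariant model use?*

Universality does not answer this question, since it allows the model to grow with its input. There are also reasons to expect a loss. A DWSNet of fixed size passes only boundedly many numbers through each neuron, and even a large DWSNet cannot separate all inequivalent weights (Dayan et al., 2026). An unrestricted predictor may sort the neurons, compute spectra or search over initializations. We show that in the kernel regime none of this helps.

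**Our approach.** We begin with the distribution of trained weights and derive the model from it. Let $\mathcal L=v\cdot\nabla-\Delta$ be the Ornstein–Uhlenbeck operator on weight space, and let $f_v$ be the function represented by the weights $v$. We prove that the likelihood ratio between trained and initial weights is asymptotically an explicit function of $f_v$ and $\mathcal Lf_v$ at the training inputs. Given these values, the rest of the weight vector is distributed as if no training had occurred.

Although $\mathcal Lf_v$ contains a Laplacian over all parameters, a forward pass with two channels per neuron approximates it. A DWSNet can carry out this pass with the same parameters at every width.

**Contributions.** (1) We characterize the law of the trained weights of wide MLPs of any depth, in total variation (Theorem 5.1). (2) We prove that DWSNets of fixed size approach the Bayes risk of every task, with sample complexity independent of width and with transfer between widths (Theorem 6.2). (3) We prove that probing models and wiring-blind learners do not have this property (Theorems 7.1 and 7.2).

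## 2 Previous Work

Navon et al. (2023) showed that DWSNets approximate forward passes and certain Lipschitz functionals of $f_v$. Related architectures were introduced by Zhou et al. (2023) and Lim et al. (2024). The closest result to ours is by Dayan et al. (2026). They prove universality for continuous functionals of $f_v$, and for continuous invariant functionals on compact sets of weights with distinct biases. The input architecture is fixed throughout, and the second construction stores the whole input in its channels. For Boolean sets and graphs, Bhattacharyya (2026) converts unconstrained networks into symmetric ones when the target is invariant under color refinement. The overhead is nearly linear in the input size.

Probing models read the responses of a network to learned inputs (Kahana et al., 2025). Sarangi et al. (2026) prove identifiability and universality results for them and add hidden activations. Sablayrolles et al. (2019) show that weights give no advantage over losses in membership inference, assuming that the weights follow a Gibbs distribution. Theorem 7.1 shows that gradient flow behaves differently. Loo et al. (2024) reconstruct training data at infinite width from the change in the weights, which requires knowing the initialization.

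The limit of the trained *function* is due to Jacot et al. (2018) and Lee et al. (2019). Our estimates at initialization are of the standard kind found there and in Yang (2020). Our likelihood ratio has the nonlinear Cameron–Martin form of Ramer (1974), and we use the Gaussian divergence as in Cruzeiro (1983) and Ambrosio and Figalli (2009). Clerico et al. (2025) follow the density along gradient dynamics to obtain generalization bounds. Deriving lower bounds from the symmetries of a learner goes back to Ng (2004). To our knowledge, the reduction to two functions and its consequences are new.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $D$ for Jacobians, and $f(X)$ for the values of $f$ on a tuple $X$. A smooth function is *tame* if it and each of its derivatives are bounded by polynomials. Examples are $\sin$, $\tanh$, GELU, SiLU and softplus.

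**Multilayer perceptrons.** Fix a depth $M\ge2$, a compact domain $\mathcal X\subset\mathbb R^{d_0}$ and a tame activation $\sigma$. Let $d=(d_1,\dots,d_{M-1})$ be the hidden widths and let $n$ be their minimum. Limits are taken as $n\to\infty$, with no condition on the ratios of the widths. The weights $v=(W_m,b_m)_{m\le M}\in\mathcal V$ define
$$z_1=W_1x+b_1,\qquad z_{m+1}=d_m^{-1/2}W_{m+1}\sigma(z_m)+b_{m+1},\qquad f_v(x)=z_M .$$
The output is scalar. We write $\gamma$ for the standard Gaussian measure on $\mathcal V$.

**Training.** A *training problem* $\omega$ consists of inputs $X\in\mathcal X^q$, a time $T<\infty$ and losses $\ell_t:\mathbb R^q\to[0,\infty)$ for $t\in[0,T]$. Each loss is smooth with bounded Hessian, and $t\mapsto\ell_t$ is constant on each of finitely many intervals. Training is
$$v_0\sim\gamma,\qquad \dot v_t=-\nabla_v\,\ell_t(f_{v_t}(X)).\tag{1}$$
This covers squared and logistic losses, batch schedules, stepwise learning rates and fine-tuning. The loss may ignore some points of $X$, which then serve as test points.

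The flow cannot blow up, because on each interval $\int|\dot v_t|^2dt$ is bounded by the initial loss. Its time-$T$ map is a diffeomorphism onto an open set. Hence $v_T$ has a density $p_{\omega,d}$ with respect to $\gamma$.

**Tasks.** A *task* consists of a random training problem $\omega$, a continuous label map $\Lambda_\omega:\mathbb R^q\to[0,1]^\nu$, and an $L$-Lipschitz cost $c:[0,1]^\nu\times[0,1]^\nu\to[0,1]$. The distribution of $\omega$, including $q$ and $T$, is arbitrary but does not depend on $d$. Everything depends measurably on $\omega$.

A predictor $g$ sees only $v=v_T$. Its risk and the Bayes risk are
$$R_d(g)=\mathbb E\,c\big(g(v),\Lambda_\omega(f_v(X))\big),\qquad R_d^*=\inf_{g\text{ measurable}}R_d(g).$$
Labels that depend only on $\omega$ give INR classification, hyperparameter prediction and membership inference. The dependence on $f_v(X)$ allows, for example, the prediction of a bounded test loss.

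**DWSNets.** A DWSNet stores a vector of channels at each weight and bias. It alternates affine equivariant layers with ReLUs, and ends with an invariant layer and an MLP. We need only the following layers from Navon et al. (2023):

1. an affine map of the channels, applied at every entry of one weight matrix or bias vector;
2. a linear map from each row of $W_1$ to the matching entry of $b_1$;
3. copying entry $j$ of $b_m$ to column $j$ of $W_{m+1}$;
4. summing row $i$ of $W_{m+1}$ into entry $i$ of $b_{m+1}$.

The final MLP reads the channels at $b_M$. We divide the sum in operation 4 by $\sqrt{d_m}$. With this convention, one finite parameter vector defines a predictor for all widths, and "a DWSNet" means such a vector.

## 4 The Companion of a Network

Let $K_m$ and $\Theta_m$ be the usual covariance and tangent kernels. Thus $K_1(x,x')=\Theta_1(x,x')=\langle x,x'\rangle+1$ and, for a centered Gaussian field $F_m$ with covariance $K_m$,
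$$K_{m+1}=1+\mathbb E\,\sigma(F_m(x))\sigma(F_m(x')),\qquad \Theta_{m+1}=K_{m+1}+\Theta_m\,\mathbb E\,\sigma'(F_m(x))\sigma'(F_m(x')).$$
We run a second channel through the same weights:
$$u_1=z_1,\qquad u_{m+1}=z_{m+1}+d_m^{-1/2}W_{m+1}\big[\sigma'(z_m)\,u_m-\Theta_m(x,x)\,\sigma''(z_m)\big].\tag{2}$$
Products are entrywise. We call $u_v(x)=u_M$ the *companion* of $f_v$ and put $Y_v=(f_v,u_v)$.

The pair $(z_m,u_m)$ is a forward pass with the activation
$$\psi_{m,x}(z,u)=\big(\sigma(z),\ \sigma(z)+\sigma'(z)u-\Theta_m(x,x)\sigma''(z)\big).$$
Its limit is the centered Gaussian field $Y_m=(F_m,U_m)$ defined by $U_1=F_1$ and
$$\mathbb E\,Y_{m+1}(x)Y_{m+1}(x')^\top=\mathbf 1\mathbf 1^\top+\mathbb E\,\psi_{m,x}(Y_m(x))\,\psi_{m,x'}(Y_m(x'))^\top.\tag{3}$$
These covariances are continuous, by induction. We drop the index when $m=M$ and put $\Xi(x,x')=\mathbb E\,U(x)U(x')$.

For random quantities under $\gamma$, the symbol $O(\delta)$ means that the $L^s$ norm is at most $C_s\delta$ for every $s<\infty$, uniformly in the widths and in neuron indices.

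**Proposition 4.1 (The companion at initialization).** *Let $v\sim\gamma$ and fix a finite tuple $X$.*

*(a) Given the first $M-1$ layers, $Y_v(X)$ is centered Gaussian with covariance $\operatorname{Cov}Y(X)+O(n^{-1/2})$.*

*(b) $\langle\nabla_vf_v(x),\nabla_vf_v(x')\rangle=\Theta(x,x')+O(n^{-1/2})$ and $\langle\nabla_vu_v(x),\nabla_vf_v(x')\rangle=\Xi(x,x')+O(n^{-1/2})$.*

*(c) $\mathcal Lf_v(x)=u_v(x)+O(n^{-1/2})$.*

*Moreover, $\mathbb E\,F_m(x)U_m(x')=\Theta_m(x,x')$ for every $m$.*

Appendix A contains the proof.

## 5 A Characterization of the Law of Trained Weights

### 5.1 Overview and Main Result

Fix a training problem and regard $\Theta,\Xi$ as $q\times q$ matrices on $X$. Proposition 4.1(b) suggests that $Y_v(X)$ follows the equations
$$\dot F^t=-\Theta\nabla\ell_t(F^t),\qquad \dot U^t=-\Xi\nabla\ell_t(F^t).\tag{4}$$
Their flow $S_t$ is a diffeomorphism of $\mathbb R^{2q}$. For $F\in\mathbb R^q$, take the solution that *ends* at $F^T=F$, and set
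$$\alpha(F)=-\int_0^T\nabla\ell_t(F^t)\,dt,$$
$$\lambda_\omega(F,U)=\det\big(I-\Theta D\alpha(F)\big)\exp\Big(\langle\alpha(F),U\rangle-\tfrac12\alpha(F)^\top\Xi\,\alpha(F)\Big).\tag{5}$$

**Theorem 5.1 (The law of trained weights).** *The function $\lambda_\omega$ is positive, and it is the density of the law of $S_T(Y(X))$ with respect to the law of $Y(X)$. For every $\varepsilon>0$ there are a smooth compactly supported $\varphi$ with $0\le\varphi\le\lambda_\omega$ and a constant $C$ such that $\mathbb E(\lambda_\omega-\varphi)(Y(X))\le\varepsilon$ and, for all widths,*
$$\int_{\mathcal V}\big|p_{\omega,d}(v)-\varphi\big(f_v(X),u_v(X)\big)\big|\,d\gamma(v)\le\varepsilon+Cn^{-1/2}.$$

The theorem controls every event in weight space using only $2q$ numbers. The definition of $u_v$ does not involve the training problem. Thus $(f_v,u_v)$ is an asymptotically sufficient statistic for the whole family of training problems.

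### 5.2 Methodology

The density of $v_t$ solves a continuity equation, and so does the density of the finite-dimensional system (4). We substitute the solution of the second equation into the first. The error consists exactly of the remainders in Proposition 4.1(b) and (c), integrated against $\gamma$. A flow does not increase total variation, so these errors simply add up over time. No estimate along a training trajectory is needed. Appendix B gives the details.

## 6 Expressive Power

A ReLU network of fixed size can only approximate the product of a weight and an activation. A biased approximation would be amplified by $\sqrt{d_m}$ in the next sum. We avoid this by making the approximation odd in the weight.

**Proposition 6.1 (One DWSNet for all widths).** *For every finite $X$ and $\eta>0$ there is a DWSNet $E$ of depth $O(M)$ such that $\mathbb E_\gamma|E(v)-Y_v(X)|^2\le\eta^2$ for all widths.*

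This is proved in Appendix C. Together with Theorem 5.1, it gives our main result.

**Theorem 6.2 (DWSNets of fixed size are Bayes-optimal).** *There are finite sets $\mathcal H_1,\mathcal H_2,\dots$ of DWSNets, depending only on $M,\sigma,\mathcal X,\nu$, with the following property. For every task, $R_d^*$ converges to a limit $R^*$, and for every $\varepsilon>0$ there are $k$ and $n_0$ such that:*

*(a) A single $g\in\mathcal H_k$ satisfies $R_d(g)\le R_d^*+\varepsilon$ whenever all hidden widths are at least $n_0$.*

*(b) Draw $k$ independent labeled networks from the task, with any prescribed hidden widths that are at least $n_0$. Let $\hat g$ minimize the empirical cost over $\mathcal H_k$. Then $\mathbb E\,R_d(\hat g)\le R_d^*+\varepsilon$ for every $d$ with all widths at least $n_0$.*

The proof is in Appendix D. The competitor in $R_d^*$ knows the task, may change with the widths, and has no limit on size or computation. Higher-order layers, alignment and canonicalization therefore cannot improve the limiting risk. In part (b), the training networks may have different widths, and the test networks may be arbitrarily wider than all of them.

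## 7 Comparison with Baselines

Two training problems $\omega_0,\omega_1$ define a *binary task*: draw a uniform label $y\in\{0,1\}$, train on $\omega_y$, and use the cost $(a-y)^2$. The best risk without looking at the network is $1/4$.

**Probing.** A *probing model* fixes finitely many inputs in $\mathcal X$. It applies any measurable function to the outputs and all hidden activations at these inputs. The function may depend on the widths, but the probes do not.

**Theorem 7.1 (Probing loses information).**

*(a) Let $\sigma=\sin$. For every binary task with $R^*<1/4$ there is $\delta>0$ such that every probing model, with any number of probes, satisfies $\liminf R_d\ge R^*+\delta$.*

*(b) Let $\mathcal X$ be finite and $\varepsilon>0$. There are a softplus activation and a binary task with $R^*\le\varepsilon$ on which every probing model satisfies $\liminf R_d\ge1/4-\varepsilon$.*

Sine is the activation of the INRs in Navon et al. (2023). The task in (b) is to detect brief training on one example. Appendix E proves both parts.

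**Learners that ignore the wiring.** A learner maps $k$ labeled networks and a test network, all with the same widths, to a random prediction. Permute the rows of $(W_1,b_1)$ in the same way in all $k+1$ networks, and leave $W_2$ unchanged. We call the learner *wiring-blind* if this never changes the law of its prediction.

An MLP on flattened weights is wiring-blind when it has an i.i.d. first layer and is trained by SGD or Adam without augmentation. So are predictors based on per-layer statistics (Unterthiner et al., 2020), and those that treat the rows of each $(W_m,b_m)$ as an unordered set.

**Theorem 7.2 (The wiring is necessary).** *Let $Q$ be orthogonal with $Q\mathcal X=\mathcal X$, and obtain $\omega_1$ from $\omega_0$ by replacing $X$ with $QX$. For every fixed $k$, every wiring-blind learner has expected risk at least $1/4-o(1)$. If $\sigma$ is nonconstant and $\mathcal X=-\mathcal X$ contains a nonzero point, there are such tasks with $R^*$ arbitrarily small.*

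In the language of INRs, these learners need an unbounded number of examples to tell a 6 from the same image turned upside down. The proof is in Appendix F.

## 8 Conclusion and Future Work

In the kernel regime, everything that trained weights reveal is carried by the network's function and its companion. DWSNets of fixed size compute both, and this makes them asymptotically optimal among all predictors.

**Limitations.** We treat smooth activations, Gaussian initialization and gradient flow for finite time. The task and the depth are fixed as the widths grow. We prove nothing about input networks trained with discrete steps, with Adam, or in the feature-learning regime. In particular, Theorem 7.1 does not contradict the gains from hidden activations that Sarangi et al. (2026) observe in practice. The size of the DWSNet depends on the task and may be large, and we do not show that gradient descent finds it. Theorem 7.2 does not cover augmentation or alignment, which use the wiring.

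**Future work.** The main open question is whether a model of fixed size remains optimal under feature learning. Appendix B uses the architecture only through its regularity and Proposition 4.1, so analogues of that proposition would extend Theorem 5.1 to other input architectures. Formula (2) also gives a cheap feature to test in existing probing models.

## A Proof of Proposition 4.1

Let $\zeta_{m,i}\in\mathbb R^{2q}$ collect the pairs $(z_{m,i}(x),u_{m,i}(x))$ for $x\in X$. Let $\psi_m$ apply $\psi_{m,x}$ to each pair. This map is tame. Writing $W,b$ for the parameters of layer $m+1$, we have
$$\zeta_{m+1,i}=d_m^{-1/2}\sum_jW_{ij}\psi_m(\zeta_{m,j})+b_i\mathbf 1.$$
Put $\Sigma_m=\operatorname{Cov}Y_m(X)$.

**Values.** Given the earlier layers, the $\zeta_{m,i}$ are i.i.d. $N(0,\hat\Sigma_m)$, where $\hat\Sigma_1=\Sigma_1$ and
$$\hat\Sigma_{m+1}=\mathbf 1\mathbf 1^\top+d_m^{-1}\sum_j\psi_m(\zeta_{m,j})\psi_m(\zeta_{m,j})^\top.$$
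Suppose that $\hat\Sigma_m=\Sigma_m+O(n^{-1/2})$. Then $\zeta_{m,i}=O(1)$. For tame $g$ and covariance matrices $\Sigma,\Sigma'$, Gaussian interpolation gives
$$\mathbb E_{N(0,\Sigma')}g-\mathbb E_{N(0,\Sigma)}g=\tfrac12\int_0^1\big\langle\Sigma'-\Sigma,\ \mathbb E_{N(0,t\Sigma'+(1-t)\Sigma)}\nabla^2g\big\rangle\,dt.\tag{6}$$
Combine this with the Marcinkiewicz–Zygmund inequality, conditionally on the earlier layers. For $m<M$ we obtain
$$d_m^{-1}\sum_jg(\zeta_{m,j})=\mathbb E\,g(Y_m(X))+O(n^{-1/2}).\tag{7}$$
By (3), it follows that $\hat\Sigma_{m+1}=\Sigma_{m+1}+O(n^{-1/2})$. Induction proves (a).

**Gradients.** Define $\Gamma_1=\Sigma_1$ and $\Gamma_{m+1}=\Sigma_{m+1}+\mathbb E[D\psi_m\,\Gamma_m\,D\psi_m^\top]$, with $D\psi_m$ evaluated at $Y_m(X)$. We claim that
$$D_v\zeta_{m,i}\,(D_v\zeta_{m,i'})^\top=\delta_{ii'}\Gamma_m+O(n^{-1/2}).\tag{8}$$
For $m=1$ this is exact. At layer $m+1$, the chain rule shows that the left side equals
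$$\delta_{ii'}\hat\Sigma_{m+1}+d_m^{-1}\sum_{j,j'}W_{ij}W_{i'j'}B_{jj'},$$
where $B_{jj'}=D\psi_m(\zeta_{m,j})\,D_v\zeta_{m,j}(D_v\zeta_{m,j'})^\top D\psi_m(\zeta_{m,j'})^\top$.

The matrices $B_{jj'}$ are independent of $W$. By induction and Hölder's inequality, they are $O(1)$ for $j=j'$ and $O(n^{-1/2})$ otherwise. The conditional mean of the double sum is $\delta_{ii'}d_m^{-1}\sum_jB_{jj}$. By (7) and (8), this is $\delta_{ii'}(\Gamma_{m+1}-\Sigma_{m+1})+O(n^{-1/2})$.

The centered part is a Gaussian polynomial of degree two. By hypercontractivity, its conditional $L^s$ norm is at most
$$C_s\,d_m^{-1}\Big(\sum_{j,j'}|B_{jj'}|^2\Big)^{1/2}=O\big((d_m^{-1}+n^{-1})^{1/2}\big).$$
This proves (8). The $(z,z)$ block of $\Gamma_m$ satisfies the recursion for $\Theta_m$, so the two agree.

**The generator.** We have $\mathcal Lz_1=z_1$ and $\mathcal L\sigma(z)=\sigma'(z)\mathcal Lz-\sigma''(z)|\nabla z|^2$. Since $z_m$ does not depend on $W$,
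$$\mathcal Lz_{m+1,i}=z_{m+1,i}+d_m^{-1/2}\sum_jW_{ij}\,\mathcal L\sigma(z_{m,j}).$$
Subtracting (2) gives $\mathcal Lz_{m+1,i}-u_{m+1,i}=d_m^{-1/2}\sum_jW_{ij}e_j$, where
$$e_j=\sigma'(z_{m,j})(\mathcal Lz_{m,j}-u_{m,j})-\sigma''(z_{m,j})\big(|\nabla z_{m,j}|^2-\Theta_m(x,x)\big).$$
By induction and (8), $e_j=O(n^{-1/2})$. The sum is conditionally centered Gaussian with variance $d_m^{-1}\sum_je_j^2$, so it is also $O(n^{-1/2})$. This proves (c) at every layer.

Finally, $\mathbb E_\gamma\langle\nabla g,\nabla h\rangle=\mathbb E_\gamma[g\,\mathcal Lh]$ for tame $g,h$. Take $h=z_{m,1}(x')$ and let $n\to\infty$. The choice $g=z_{m,1}(x)$ gives $\Theta_m(x,x')=\mathbb E\,F_m(x)U_m(x')$. The choice $m=M$, $g=u_v(x)$ identifies the $(u,z)$ block of $\Gamma_M$ with $\Xi$. Now (b) follows from (8). ∎

## B Proof of Theorem 5.1

**A candidate density.** Take a smooth compactly supported $\chi:\mathbb R^{2q}\to[0,1]$. Along solutions of (4), define
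$$\varphi_t(F^t,U^t)=\chi(F^0,U^0)\exp\int_0^t\Big[\operatorname{tr}\big(\Theta\nabla^2\ell_s(F^s)\big)-\langle\nabla\ell_s(F^s),U^s\rangle\Big]ds.$$
These functions are smooth and have supports in a common compact set. With $r=\nabla\ell_t(F)$, they satisfy, except at finitely many times,
$$\partial_t\varphi_t-\langle\nabla_F\varphi_t,\Theta r\rangle-\langle\nabla_U\varphi_t,\Xi r\rangle+\varphi_t\big[\langle r,U\rangle-\operatorname{tr}(\Theta\nabla^2\ell_t)\big]=0.\tag{9}$$

Let $\alpha_t=-\int_0^t\nabla\ell_s(F^s)ds$, so that $F^t=F^0+\Theta\alpha_t$ and $U^t=U^0+\Xi\alpha_t$. As $\Xi$ is symmetric,
$$\int_0^T\langle\dot\alpha_t,U^t\rangle\,dt=\langle\alpha_T,U^T\rangle-\tfrac12\alpha_T^\top\Xi\,\alpha_T.$$
Liouville's formula gives
$$\exp\int_0^T\operatorname{tr}(\Theta\nabla^2\ell_t(F^t))\,dt=\det\frac{\partial F^0}{\partial F^T}=\det\big(I-\Theta D\alpha(F^T)\big).$$
Thus $\lambda_\omega>0$ and $\varphi_T=(\chi\circ S_T^{-1})\lambda_\omega$.

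**The error in the continuity equation.** Let $G_t=-\sum_ir_i\nabla_vf_v(x_i)$ be the vector field in (1), with $r$ now evaluated at $f_v(X)$. Let $\hat\Theta,\hat\Xi$ be the matrices of inner products in Proposition 4.1(b). The Gaussian divergence $\operatorname{div}_\gamma G=\operatorname{div}G-\langle v,G\rangle$ of this field is
$$\operatorname{div}_\gamma G_t=\langle r,\mathcal Lf_v(X)\rangle-\operatorname{tr}(\hat\Theta\nabla^2\ell_t).$$
Put $\rho_t(v)=\varphi_t(Y_v(X))$ and $e_t=\partial_t\rho_t+\operatorname{div}_\gamma(\rho_tG_t)$. Subtracting (9) yields
$$e_t=\langle\nabla_F\varphi_t,(\Theta-\hat\Theta)r\rangle+\langle\nabla_U\varphi_t,(\Xi-\hat\Xi)r\rangle+\varphi_t\big[\langle r,\mathcal Lf_v(X)-u_v(X)\rangle+\operatorname{tr}\big((\Theta-\hat\Theta)\nabla^2\ell_t\big)\big].$$
The coefficients are bounded because of the compact support. Proposition 4.1 gives
$$\delta:=\int_0^T\mathbb E_\gamma|e_t|\,dt\le C_\chi n^{-1/2}.$$
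The field $\rho_tG_t$ is tame, so its Gaussian divergence has mean zero. Therefore
$$|\mathbb E_\gamma\rho_T-\mathbb E_\gamma\rho_0|\le\delta.\tag{10}$$

**Stability.** Let $\Phi_t$ be the flow of (1), and let $J_t=\exp\int_0^t(\operatorname{div}_\gamma G_s)\circ\Phi_s\,ds$. By change of variables, for $g\ge0$,
$$\mathbb E_\gamma[(g\circ\Phi_t)J_t]=\int_{\Phi_t(\mathcal V)}g\,d\gamma.\tag{11}$$
In particular, $p=p_{\omega,d}$ vanishes outside $\Omega=\Phi_T(\mathcal V)$, and $p\circ\Phi_T=1/J_T$.

The derivative in $t$ of $(\rho_t\circ\Phi_t)J_t$ is $(e_t\circ\Phi_t)J_t$. So (11) implies $\mathbb E_\gamma|(\rho_T\circ\Phi_T)J_T-\rho_0|\le\delta$. Using (10) and (11) again,
$$\int_\Omega|\rho_T-p|\,d\gamma=\mathbb E_\gamma|(\rho_T\circ\Phi_T)J_T-1|\le\delta+1-\mathbb E_\gamma\rho_0,$$
$$\int_{\mathcal V\setminus\Omega}\rho_T\,d\gamma=\mathbb E_\gamma\rho_T-\mathbb E_\gamma[(\rho_T\circ\Phi_T)J_T]\le2\delta.$$
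By (6), $\mathbb E_\gamma\rho_0=\mathbb E\chi(Y(X))+O(n^{-1/2})$. Hence
$$\|p-\rho_T\|_{L^1(\gamma)}\le1-\mathbb E\chi(Y(X))+Cn^{-1/2}.$$

**Conclusion.** Letting $n\to\infty$ in (10) gives $\mathbb E[((\chi\circ S_T^{-1})\lambda_\omega)(Y(X))]=\mathbb E\chi(Y(X))$ for every $\chi$. This identifies $\lambda_\omega$ as the stated density. It also gives $\mathbb E(\lambda_\omega-\varphi_T)(Y(X))=1-\mathbb E\chi(Y(X))$. Choose $\chi$ so that this is at most $\varepsilon$, and take $\varphi=\varphi_T$. ∎

In particular, $Y_{v_T}(X)$ converges in distribution to $S_T(Y(X))$. We may apply this with any test points added to $X$.

## C Proof of Proposition 6.1

We prove the following by induction on $m$. For each $\eta>0$, a DWSNet can store at entry $i$ of $b_m$ a vector $\hat\zeta_{m,i}$ that depends only on the first $m$ layers and satisfies $\|\hat\zeta_{m,i}-\zeta_{m,i}\|_{L^2}\le\eta$ for all widths. Channels needed later are preserved through $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$. For $m=1$, operations 1 and 2 are exact.

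For the induction step, let $w\sim N(0,1)$ be independent of $\zeta=\zeta_{m,j}$. There is a ReLU network $\mu$ of constant depth such that, for all widths,
$$\|\mu(w,\zeta)-w\psi_m(\zeta)\|_{L^2}\le\eta/2.$$
Indeed, all moments of $(w,\zeta)$ are bounded uniformly in the widths. Clipping $w\psi_m(\zeta)$ at a large level therefore changes it little in $L^2$. Approximate the clipped function uniformly on a sufficiently large cube (Hornik, 1991), and clip the approximation at the same level.

Replace $\mu(w,\zeta)$ by $\frac12(\mu(w,\zeta)-\mu(-w,\zeta))$. This does not increase the error, and it makes $\mu$ odd in $w$. Let $L_\mu\ge1$ be a Lipschitz constant of $\mu$, and apply the induction hypothesis with accuracy $\eta/(2L_\mu)$. Operations 3, 1 and 4 compute
$$\hat\zeta_{m+1,i}=d_m^{-1/2}\sum_j\mu(W_{ij},\hat\zeta_{m,j})+b_i\mathbf 1.$$
Given the first $m$ layers, the errors $\mu(W_{ij},\hat\zeta_{m,j})-W_{ij}\psi_m(\zeta_{m,j})$ are independent over $j$. They are centered by oddness. Each has $L^2$ norm at most $\eta$, so their normalized sum does too. Each step adds a constant number of layers. ∎

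## D Proof of Theorem 6.2

**The hypothesis classes.** Fix a countable dense set $\mathcal X_0\subset\mathcal X$. Enumerate as $h_1,h_2,\dots$ all ReLU networks with rational parameters that read $Y$ at finitely many points of $\mathcal X_0$ and have outputs clipped to $[0,1]^\nu$. Each is Lipschitz. Proposition 6.1 therefore gives DWSNets $g_{j,k}$ with
$$\mathbb E_\gamma|g_{j,k}(v)-h_j(Y_v)|\le1/k$$
for all widths. Let $\mathcal H_k=\{g_{1,k},\dots,g_{k,k}\}$.

**Reduction to finitely many functions.** Fix a task and $\eta>0$. Consider pairs $(\varphi,\Lambda')$ of bounded continuous functions of finitely many values of $Y$, with $\varphi\ge0$ and $\Lambda'\in[0,1]^\nu$. Define
$$\operatorname{err}_d(\omega;\varphi,\Lambda')=\mathbb E_\gamma\Big[|p_{\omega,d}-\varphi(Y_v)|+L\,\varphi(Y_v)\,|\Lambda_\omega(f_v(X))-\Lambda'(Y_v)|\Big].$$
For each $\omega$, Theorem 5.1 gives a pair with $\limsup\operatorname{err}_d<\eta$, namely its $\varphi$ together with $\Lambda_\omega$.

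The strict inequality survives when the points read by the pair are moved slightly into $\mathcal X_0$. This follows from Proposition 4.1(a), applied jointly to the old and new points, and from the $L^2$ continuity of $Y$. It also survives a small uniform change of $\varphi$ and a small locally uniform change of $\Lambda'$. Hence there is one countable list of pairs that contains a suitable pair for every $\omega$.

Assign to $\omega$ the first suitable pair. This assignment is measurable. Keep finitely many pairs, enough to cover $\omega$ with probability $1-\eta$. For the remaining $\omega$ use $\varphi=0$, which has error $1$. Call the result $(\varphi_\omega,\Lambda'_\omega)$, and let $B$ bound all the $\varphi_\omega$. The errors are uniformly bounded, so the reverse Fatou lemma gives $\mathbb E_\omega\operatorname{err}_d\le3\eta$ for large $n$.

Define
$$\bar c(a,Y)=\mathbb E_\omega\big[\varphi_\omega(Y)\,c(a,\Lambda'_\omega(Y))\big].$$
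This is a bounded continuous function of $a$ and finitely many values of $Y$. It is $BL$-Lipschitz in $a$. For large $n$ and **every** measurable predictor $g$,
$$|R_d(g)-\mathbb E_\gamma\,\bar c(g(v),Y_v)|\le3\eta.\tag{12}$$

**Optimality.** Put $\rho=\mathbb E\min_a\bar c(a,Y)$ and $\rho_j=\mathbb E\,\bar c(h_j(Y),Y)$. Minimizing over a fine finite grid of values of $a$ gives a measurable near-minimizer. Networks approximate it in $L^1$ (Hornik, 1991), so $\inf_j\rho_j=\rho$. Fix $j_*$ with $\rho_{j_*}\le\rho+\eta$.

By (12) and Proposition 4.1(a), for large $n$,
$$\rho-4\eta\le R_d^*\le\rho+5\eta.$$
Since $\eta$ is arbitrary, $R_d^*$ converges.

Choose $k\ge j_*$ with $BL/k\le\eta$ and $\sqrt{\log(2k)/(2k)}\le\eta$. For large $n$, (12) gives $|R_d(g_{j,k})-\rho_j|\le5\eta$ for all $j\le k$. Thus $R_d(g_{j_*,k})\le R_d^*+10\eta$.

**Learning.** The empirical cost $\hat R_j$ of $g_{j,k}$ averages $k$ independent variables in $[0,1]$. Each has mean within $5\eta$ of $\rho_j$, provided its widths are large. Hoeffding's maximal inequality gives $\mathbb E\max_{j\le k}|\hat R_j-\rho_j|\le6\eta$. The minimizing index $\hat\jmath$ therefore satisfies $\mathbb E\rho_{\hat\jmath}\le\rho+13\eta$, and
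$$\mathbb E\,R_d(\hat g)\le\rho+18\eta\le R_d^*+22\eta.$$
Take $\eta=\varepsilon/22$. ∎

## E Proof of Theorem 7.1

**The limiting risk of probing.** Write both training problems on a common tuple $X$ of distinct points, with limiting densities $\lambda_0,\lambda_1$. Put
$$\bar\lambda=\frac{\lambda_0+\lambda_1}{2},\qquad \pi=\frac{\lambda_1}{\lambda_0+\lambda_1}.$$
The Bayes risk is $R_d^*=\frac12\mathbb E_\gamma[p_0p_1/(p_0+p_1)]$. The fraction is 1-Lipschitz in each density, so Theorem 5.1 gives $R^*=\mathbb E[\bar\lambda\,\pi(1-\pi)]$.

We may enlarge the probe set $X'$ to contain $X$. We may also reveal all the weights $v^-$ of the first $M-1$ layers, which determine the hidden activations. Suppose that the Gaussian vector $Z=(F(X'),U(X))$ is nondegenerate. By Proposition 4.1(a), the law of $(v^-,f_v(X'),u_v(X))$ under $\gamma$ is then within $o(1)$ in total variation of the law of $(v^-,Z)$, with $Z$ independent of $v^-$.

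Replace each $p_y$ by the bounded function from Theorem 5.1, pass to this product law, and let the truncation error tend to zero. Uniformly over predictors $g=g(v^-,F(X'))$, the risk becomes
$$\tfrac12\sum_{y=0}^1\mathbb E[\lambda_y(g-y)^2]+o(1)=R^*+\mathbb E[\bar\lambda(g-\pi)^2]+o(1).\tag{13}$$
Conditioning on the independent variable $v^-$ shows that it cannot lower the infimum of this expression.

**Part (a).** Let $V_m$ be the conditional covariance of $U_m(X)$ given the whole field $F_m$. We show that $V_m$ is positive definite for $m\ge2$. By (3),
$$a^\top V_{m+1}a\ge\inf\ \mathbb E\Big(\sum_ia_i\psi^{(2)}_{m,x_i}(Y_m(x_i))-\sum_jc_j\sin F_m(x'_j)\Big)^2.\tag{14}$$
Here $\psi^{(2)}$ is the second component of $\psi$, and the infimum is over finite families of coefficients $c_j$ and points $x'_j$.

For $m=1$, write $F_1(x)=U_1(x)=\langle w,x\rangle+b$, with $w,b$ standard Gaussian. The expression inside the square has the form
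$$A_1(w)\sin b+A_2(w)\cos b+A_3(w)\,b\cos b-A_4(w)\,b\sin b,$$
where $A_3+\mathrm iA_4=\sum_ja_je^{\mathrm i\langle w,x_j\rangle}$. The four functions of $b$ are linearly independent. Integrating over $b$ first bounds (14) below by $c_0\,\mathbb E|\sum_ja_je^{\mathrm i\langle w,x_j\rangle}|^2$, with an absolute constant $c_0>0$. This is positive for $a\ne0$.

For $m\ge2$, write $U_m(X)=\mathbb E[U_m(X)\mid F_m]+\xi$, with $\xi\sim N(0,V_m)$ independent of $F_m$. The expression inside the square is a function of $F_m$ plus $\sum_ia_i\cos(F_m(x_i))\xi_i$. Since $\mathbb E\cos^2F_m(x)\ge1/2$, the least eigenvalue of $V_{m+1}$ is at least half that of $V_m$.

The independence of the exponentials also shows that $K_2$ is positive definite on distinct points. Sines of the coordinates of a nondegenerate Gaussian vector are linearly independent, so the same holds for every later $K_m$. Hence $Z$ is nondegenerate and (13) applies.

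Let $\delta$ be the squared distance in $L^2(\bar\lambda)$ from $\pi$ to the closed subspace of functions of the whole field $F$. It does not depend on the probes. By (13), it remains to prove that $\delta>0$.

Suppose that $\delta=0$. Then $\log(\lambda_1/\lambda_0)$ is almost surely a function of $F$. By (5), its conditional variance given $F$ is $(\alpha_1-\alpha_0)^\top V_M(\alpha_1-\alpha_0)$, where $\alpha_y$ belongs to $\omega_y$. So $\alpha_1=\alpha_0$ almost surely. These maps are continuous and $F(X)$ has full support, so they agree everywhere. Now (5) gives $\lambda_0=\lambda_1$ and $R^*=1/4$, contrary to the hypothesis.

**Part (b).** Let $\sigma(z)=\beta^{-1}\log(1+e^{\beta z})$ and fix $x\in\mathcal X$. The problem $\omega_0$ has zero loss. The problem $\omega_1$ uses $\log(1+e^{-f_v(x)})$ for time $T$. Take $X=(x)$ and $X'=\mathcal X$.

As $\beta\to\infty$, the matrix $K$ on $\mathcal X$ converges to the ReLU kernel. That kernel is positive definite at layer 2, because the functions $(w,b)\mapsto\operatorname{ReLU}(\langle w,x'\rangle+b)$ have distinct kink hyperplanes. Positive definiteness passes to later layers as in (a). The kernels $\Theta_m$ stay bounded, since $0\le\sigma'\le1$.

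For large $\beta$, the covariance $K$ thus lies in a compact set of positive definite matrices. The map $F^0\mapsto F^T$ on $\mathbb R^{\mathcal X}$ tends to the identity in $C^1$ as $T\to0$, uniformly in $\beta$. By change of variables and Scheffé's lemma, we can fix $T>0$ so that the two laws of $F(\mathcal X)$ are within $\varepsilon$ in total variation for all large $\beta$. Every predictor based on $F(\mathcal X)$ then has risk at least $1/4-\varepsilon$.

Next put $m=M-1$. By Proposition 4.1, $U_m(x)=aF_m(x)+\xi$, where $a=\Theta_m(x,x)/K_m(x,x)$ is bounded and $\xi$ is centered and independent of $F_m(x)$. With all functions evaluated at $F_m(x)$, equation (3) gives
$$\Xi(x,x)\ge\mathbb E\big(\sigma+aF_m(x)\sigma'-\Theta_m(x,x)\sigma''\big)^2.$$
The first two terms are bounded in $L^2$, while $\Theta_m(x,x)\ge1$ and $\mathbb E(\sigma'')^2$ is of order $\beta$. Hence $\Xi(x,x)\to\infty$. In particular, the conditional variance $\Xi(x,x)-\Theta(x,\cdot)K^{-1}\Theta(\cdot,x)$ is eventually positive. So (13) applies and gives the bound for probing.

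Under $\omega_0$, the limit of $u_v(x)/\sqrt{\Xi(x,x)}$ is standard normal. Under $\omega_1$, it is a standard normal variable plus $\sqrt{\Xi(x,x)}\,\alpha$, where
$$\alpha\ge\frac{T}{1+e^{F^0(x)+T\Theta(x,x)}}.$$
This shift tends to infinity in probability as $\beta\to\infty$. A threshold test therefore has risk at most $\varepsilon$ for large $\beta$. ∎

## F Proof of Theorem 7.2

Condition on the labels $y=(y_0,\dots,y_k)$, where $y_0$ is the test label. The networks have joint density $P_y=\prod_ip_{y_i}(v_i)$ with respect to $\gamma^{\otimes(k+1)}$. All our kernels are invariant under $Q$, so the construction in Appendix B gives the same $\varphi$ for both problems. Thus $P_y$ is approximated in $L^1$, to any prescribed accuracy and for large $n$, by the bounded function
$$\Psi_y=\prod_{i=0}^k\varphi\big(Y_{v_i}(Q^{y_i}X)\big).$$

Write $\tau v$ for $v$ with the rows of $(W_1,b_1)$ permuted by $\tau$. Let $\mathcal A$ average over a uniform $\tau$ applied to all networks. It is a contraction in $L^1$ and an orthogonal projection in $L^2$. We have
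$$\langle\Psi_y,\mathcal A\Psi_{y'}\rangle=\mathbb E_\tau\prod_i\mathbb E_\gamma\Big[\varphi\big(Y_v(Q^{y_i}X)\big)\,\varphi\big(Y_{\tau v}(Q^{y'_i}X)\big)\Big].\tag{15}$$

We claim that the limit of (15) does not depend on $y,y'$. With probability tending to one, $\tau$ has at most $\sqrt{d_1}$ fixed points. Fix such a $\tau$, and run the two forward passes in one factor together. Their conditional cross-covariance at layer 2 is
$$\mathbf 1\mathbf 1^\top+d_1^{-1}\sum_j\psi_1(\zeta_{1,j})\psi_1(\zeta'_{1,\tau(j)})^\top,$$
where $\zeta$ and $\zeta'$ use the two tuples of inputs.

The indices not fixed by $\tau$ split into three classes, within each of which the pairs $\{j,\tau(j)\}$ are disjoint. The summands in each class are independent. The cross-covariance is therefore $\mathbf 1\mathbf 1^\top+\bar\psi\bar\psi^\top+O(n^{-1/2})$, uniformly in $\tau$, where $\bar\psi=\mathbb E\,\psi_1(Y_1(X))$.

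Neither $\bar\psi$, nor the limiting diagonal blocks, nor the maps $\psi_m$ change when $X$ is replaced by $QX$. Start the first induction of Appendix A at layer 2, with the activation $(\psi_m,\psi_m)$. It gives one joint Gaussian limit for all choices of labels, which proves the claim.

Expanding the square now gives $\|\mathcal A(\Psi_y-\Psi_{y'})\|_{L^2}\to0$. Hence $\|\mathcal A(P_y-P_{y'})\|_{L^1}\to0$. For fixed training labels, the prediction of a wiring-blind learner has the same law under $P_y$ and under $\mathcal AP_y$. Its laws for $y_0=0$ and $y_0=1$ therefore merge in total variation. Since $a^2+(1-a)^2\ge1/2$, its risk is at least $1/4-o(1)$.

For the last assertion, take $Q=-I$ and $x\ne0$. Let $\omega_0$ train on $\frac12(f_v(x)-\kappa)^2$ for unit time. By Theorem 5.1, the difference $f_v(x)-f_v(-x)$ converges in distribution to
$$F(x)-F(-x)+\big(\Theta(x,x)-\Theta(x,-x)\big)\frac{1-e^{-\Theta(x,x)}}{\Theta(x,x)}\big(\kappa-F(x)\big).$$
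Under $\omega_1$, it converges to the negative of this variable.

The pair $(F_m(x),F_m(-x))$ is nondegenerate by induction. Indeed, its variances are equal, its sum is nonzero because of the bias, and its difference is nonzero because $x\neq 0$ and $\sigma$ is nonconstant. Since $\Theta-K$ is positive semidefinite,
$$\Theta(x,x)-\Theta(x,-x)\ge K(x,x)-K(x,-x)>0.$$
The sign of $f_v(x)-f_v(-x)$ thus predicts the label with a limiting error that tends to zero as $\kappa\to\infty$. ∎
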